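# Learning Phase-Invariant Encoders of Functional Data with Polylogarithmic Distortion on Most Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Shape-informed clustering compares curves by the elastic (square-root velocity) distance, yet groups them in a Euclidean latent space. We prove that a trained encoder can reconcile the two geometries on most pairs. Consider any distribution on curves in $\mathbb R^p$ of length at most one whose unit tangent has total variation at most $2N$, such as polygons with $N$ segments. From $(Np/\epsilon)^{O(1)}$ unlabeled samples we construct an encoder, with $(Np/\epsilon)^{O(1)}$ latent coordinates, that is exactly invariant to time warping and never expands an elastic distance. With probability $1-\epsilon$, it preserves the distance from every curve to all but an $\epsilon$-fraction of the population, up to a factor $O(\log^{5/2}(Np/\epsilon))$ and an additive error $\epsilon$. We deduce a Cheeger-type clustering guarantee and an approximate near-neighbor index for polygons with query cost sublinear in the number of curves. For nonexpansive encoders with additive error $1/N$, we also prove three lower bounds. Some populations force a factor $\Omega(\sqrt{\log N})$. Some force latent dimension $\Omega(N/K^2)$ for factor $K$. Preserving all pairs forces a factor $\exp(\Omega(\sqrt{\log N}))$.

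## 1 Introduction

Functional data vary in amplitude and in phase. When phase is a nuisance, the standard dissimilarity is the elastic distance, which compares square-root velocity (SRV) functions after an optimal time warp [2, 3]. Singh, Coyle and Zhang [1] brought this distance into deep clustering. Their method, FAEclust, clusters the Euclidean codes of a functional autoencoder, and shape enters through affinities built from pairwise elastic distances. They note that these distances are expensive to compute. Their work raises a question that universal approximation does not answer: can the latent space itself carry the elastic geometry, including for curves not seen in training?

Several neural methods regress the elastic distance [4] or build the warping symmetry into the model [5, 6, 7], and low-distortion invariant maps have been studied for other group actions [8]. We know of no distortion guarantee for an elastic encoder on a general population, and the general theory of metric embeddings does not supply a useful one. Bourgain's theorem [9] loses the logarithm of the number of points, and there are exponentially many distinguishable shapes with $N$ segments. Embeddings that may discard a fraction of the pairs [10] need not keep nearest neighbors together, although those are the pairs that clustering uses. If no distance may be expanded, then an expander graph forces most distances to shrink by the logarithm of its size [11].

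More is known for the edit distance on strings of length $N$. Ostrovsky and Rabani [12] embed it in $\ell_1$ with distortion $\exp(O(\sqrt{\log N\log\log N}))$, using histograms of overlapping substrings, and this order is sharp [13]. The result closest in spirit to ours is due to Andoni and Nosatzki [14]. They obtain polylogarithmic approximation for edit-distance search through a data-dependent average embedding, whose target is a similarity measure rather than a normed space. The elastic distance has an additional difficulty. Stretching a unit arc by a factor $1+\delta$ displaces its endpoint by $\delta$, but costs only about $\delta^2/4$ in squared distance. Positions along a curve therefore drift by much more than the alignment cost, which cannot happen for strings.

In this work, we construct a Euclidean encoder that expands no elastic distance and, up to a small additive error, shrinks most distances by only a polylogarithmic factor. It applies to every population of curves of bounded length and bounded total turning. The encoder learns dictionaries of arcs at successively doubled lengths. Concatenating words loses no accuracy but squares the size of the dictionary. We show that the accuracy lost by pruning it back is controlled by the encoder's own output. The losses therefore add across scales instead of multiplying. The design borrows substring histograms from [12], pair merging from byte-pair encoding [15], subarc features from shapelets [16], and coordinate splitting from product quantization [17].

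Section 2 describes the encoder and states the main theorem. Section 3 gives lower bounds, Section 4 gives consequences for cluster analysis, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Phase-invariant encoder

A *curve* is an absolutely continuous map $x:[0,1]\to\mathbb R^p$. Its SRV function is $q_x=x'/\sqrt{|x'|}$, taken to be zero where $x'=0$. Its length is $L(x)=\|q_x\|^2$, where function norms are $L^2$ norms. The elastic distance is
$$d(x,y)=\inf_h\|q_{x\circ h}-q_y\|,$$
with $h$ ranging over the increasing diffeomorphisms of $[0,1]$.

Write $u_x$ for the unit tangent as a function of arc length, and $x[a,b]$ for the subarc with arc-length parameter in $[a,b]\cap[0,L(x)]$. Concatenation is written $xy$, and $o$ is the constant curve.

Let $\mathcal S_{N,p}$ be the set of curves with $L(x)\le1$ whose unit tangent has total variation at most $2N$. Subject to the length bound, it contains polygons with $N$ segments, scalar functions with $N$ monotone pieces, and regular smooth curves of total curvature at most $2N$. A *population* is a Borel probability measure $\mu$ on $(\mathcal S_{N,p},d)$. The letters $c,C$ denote positive absolute constants.

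### 2.1 Encoder architecture

Fix $\epsilon\in(0,1/4]$. Pad with zero coordinates so that $p$ is a power of two. Let $\eta$ be the largest power of two not exceeding $c_0(\epsilon/Np)^2$, where $c_0$ is a small absolute constant. The set of *temperatures* is $\Theta=\{1,\frac12,\frac14,\dots,\eta\}$.

The encoder is assembled from *units*. A unit has three ingredients:

- a pseudometric space $(Z,\rho)$ of items;
- a finite measure $\nu_x$ on $Z$ for each curve $x$;
- a finite set $\mathcal A\subset Z$ of candidate words, one of which is the default word.

For $\tau\in\Theta$ and $w\in\mathcal A$, define the soft assignment and the histogram
$$\phi_{\tau,w}(\xi)=\frac{e^{-\rho(\xi,w)/\tau}}{\big(\sum_{v\in\mathcal A}e^{-2\rho(\xi,v)/\tau}\big)^{1/2}},\qquad h_{x,\tau}(w)=\int\phi_{\tau,w}^2\,d\nu_x. \tag{1}$$
The output of the unit is
$$F(x)=\Big(\tau\sqrt{h_{x,\tau}(w)}\Big)_{\tau\in\Theta,\ w\in\mathcal A}. \tag{2}$$
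Training selects a *dictionary* $\mathcal D\subset\mathcal A$, from which later units form their candidates.

**Direction layers.** Split the coordinates dyadically into blocks $B$, and write $v^B$ for the $B$-part of a vector $v$. For a singleton block, $\mathcal D_B$ consists of the coordinate axis. Every larger block $B=B_1\cup B_2$ has a unit. Its items are lines through the origin of $\mathbb R^B$, and $\rho$ is the sine of the angle between two lines. The measure $\nu_x$ is the image of $|u_x^B(a)|^2da$ under $a\mapsto\mathbb Ru_x^B(a)$. The candidates are the lines spanned by
$$(w_1\cos\alpha,\ w_2\sin\alpha),\qquad \alpha\in\eta\mathbb Z\cap[0,\pi],$$
where $w_i$ ranges over fixed unit vectors spanning the lines of $\mathcal D_{B_i}$. Any candidate may be the default. Blocks of equal size form one layer.

**Window layers.** Put $\ell_j=4\cdot2^{-j}$, and let $J$ be the first index with $\ell_J\le\eta^2/(4N)$. Each of $j=J,J-1,\dots,0$ gives a layer with one unit. Its items are curves, its metric is $\rho=d/\sqrt{\ell_j}$, and its default word is $o$. With $\chi(t)=\max(1-t,0)$, the measure $\nu_x$ is the image of
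$$\ell_j^{-1}\,\chi\Big(\sqrt{(b-a)/\ell_j}\Big)^2\,da\,db,\qquad -1\le a<b\le L(x)+1, \tag{3}$$
under $(a,b)\mapsto x[a,b]$. Averaging over both endpoints is what absorbs the drift described in Section 1.

The candidates at level $J$ are straight segments, in either orientation, along lines of $\mathcal D_{\{1,\dots,p\}}$, with lengths in $\{0,\eta^2\ell_J,2\eta^2\ell_J,\dots,\ell_J\}$. For $j<J$, the candidates are
$$\mathcal A_j=\{vw:\ v,w\in\mathcal D_{j+1}\}.$$

**Output layer.** Apply the soft assignment (1) to the whole curve, with metric $d$ and candidate set $\mathcal D_0$, and put
$$F_*(x)=\Big(\sqrt{L(x)},\ d(x,\mathcal D_0),\ (\tau\phi_\tau(x))_{\tau\in\Theta}\Big).$$
There are $Q=\log_2p+J+1$ layers before this one. Let $\mathbf F$ concatenate the outputs of all $Q+1$ layers. The encoder is
$$\mathcal E=\frac{\mathbf F}{6\sqrt{(Q+1)|\Theta|}}.$$

### 2.2 Training and the distortion guarantee

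Units are trained in the order listed, with smaller blocks first. Each dictionary starts with the default word. For each temperature $\tau$, repeat the following step $M=\eta^{-19}$ times: draw a fresh curve $Y\sim\mu$, and add one random word, choosing $w$ with probability $h_{Y,\tau}(w)$. These probabilities sum to at most one, and nothing is added with the remaining probability.

**Theorem 1.** *Let $N,p\ge1$ and $\epsilon\in(0,1/4]$, and let $\mu$ be any population on $\mathcal S_{N,p}$. The procedure uses at most $(Np/\epsilon)^C$ independent samples and returns an encoder into $\mathbb R^s$ with $s\le(Np/\epsilon)^C$. It has the following properties.*

1. *For all curves $x,y$,*
$$\|\mathcal E(x)-\mathcal E(y)\|\le d(x,y).$$
*In particular, $\mathcal E$ is invariant to time warping.*
2. *Put $K=C\log^{5/2}(Np/\epsilon)$. With probability at least $1-\epsilon$ over training, simultaneously for every curve $x$,*
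$$\mu\big\{y:\ d(x,y)\le K\|\mathcal E(x)-\mathcal E(y)\|+\epsilon\big\}\ \ge\ 1-\epsilon.$$

No mixture structure, separation or low intrinsic dimension is assumed. The curve $x$ need not come from the population, or even belong to $\mathcal S_{N,p}$. Thus every elastic neighbor of a query is a latent neighbor, and only an $\epsilon$-fraction of the population can look much closer to it than it is. The proof is in Appendix B.

## 3 Limits of Euclidean encoders

Call a map $\mathcal E$ from $\mathcal S_{N,1}$ to a Hilbert space *nonexpansive* if it is 1-Lipschitz for $d$. Call it *$K$-faithful* at $(x,y)$ if
$$d(x,y)\le K\|\mathcal E(x)-\mathcal E(y)\|+1/N.$$

**Theorem 2.** *For all sufficiently large $N$, the following hold.*

1. *There is a population on $\mathcal S_{N,1}$ for which every nonexpansive map that is $K$-faithful at an independent random pair with probability at least $1/2$ has $K\ge c\sqrt{\log N}$.*
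2. *There is a population on $\mathcal S_{N,1}$ for which every such map into $\mathbb R^s$ has $sK^2\ge cN$.*
3. *Every nonexpansive map that is $K$-faithful at all pairs of $\mathcal S_{N,1}$ has $K\ge\exp(c\sqrt{\log N})$.*

These bounds apply to any architecture. Compare them with Theorem 1 at $p=1$ and $\epsilon=1/N$. A power of $\log N$ and a nearly linear latent dimension are both necessary. Training is necessary too, because a fixed encoder that served every population, including point masses, would be faithful at all pairs.

The proof is in Appendix C. Part 1 follows the Fourier method of Khot and Naor [18]. Part 3 is a simplified form of the tree construction in [13], transferred to the elastic distance.

## 4 Cluster analysis

### 4.1 Affinity graphs

Take $y_1,\dots,y_n\in\mathcal S_{N,p}$ and symmetric affinities $a_{ij}\ge0$ with total sum one and positive row sums $\pi_i$. Define the local and total dispersions
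$$W=\sum_{i,j}a_{ij}\,d(y_i,y_j)^2,\qquad V=\sum_{i,j}\pi_i\pi_j\,d(y_i,y_j)^2,$$
and define $W_{\mathcal E},V_{\mathcal E}$ likewise with latent distances. Suppose, for example, that $a_{ij}=1/(nn_k)$ within each cluster of size $n_k$ and $a_{ij}=0$ between clusters. Then $W_{\mathcal E}/V_{\mathcal E}$ is the ratio of within-cluster to total variance. These are the two quantities in the clustering loss of [1].

**Corollary 1.** *Assume $V>0$, and train on $\pi$ with $\epsilon=V/16$, so that $K=C\log^{5/2}(16Np/V)$. With probability at least $3/4$,*
$$W_{\mathcal E}/V_{\mathcal E}\le4K^2\,W/V.$$
*In that event, thresholding one latent coordinate gives a nonempty proper subset $S$ with*
$$\sum_{i\in S,\ j\notin S}a_{ij}\le K\sqrt{8W/V}\ \min\{\pi(S),\pi(S^c)\}.$$

So if affine curves are closer in shape than typical curves by a factor well above $K$, the data contain a weakly connected cluster that is visible in the latent space. The bound does not depend on $n$. It is a comparison of spectral gaps in the sense of Naor [19].

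### 4.2 Neighbor search without all pairwise distances

In the next statement, cost counts real arithmetic operations, random draws, and evaluations of $d$ between polygons with polynomially many segments.

**Corollary 2.** *Consider $n\ge2$ polygons in $\mathbb R^p$, each with at most $N$ segments and length at most one. Let $\delta\in(0,1/4]$ and $\gamma\in(0,1)$. There is a randomized index with expected construction cost $n^{1+\gamma}\Pi$ and expected query cost $n^\gamma\Pi$, where $\Pi$ is polynomial in $N,p,1/\delta,\log n$. Given a query polygon of the same kind within distance $\delta$ of a stored polygon, it returns, with probability at least $1/2$, a stored polygon within distance*
$$C\gamma^{-1}\log^{5/2}(Np/\delta)\,\delta.$$

The reduction from data-dependent embeddings to search trees follows Kush, Nikolov and Tang [20]. Both corollaries are proved in Appendix D.

## 5 Conclusion

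For any population of curves with bounded length and total turning, a nonexpansive phase-invariant encoder can be learned from polynomially many samples. It preserves most elastic distances up to a polylogarithmic factor and a small additive error. No nonexpansive encoder does this for all pairs.

The result has several limitations. The optimal exponent of the logarithm is only located between $1/2$ and $5/2$. We give no upper bound matching Theorem 2(3). The polynomial sizes have large degree, so the construction is not a practical algorithm as it stands. Finally, the guarantee concerns the encoder of Section 2 and exactly observed Euclidean-valued curves. It is not a guarantee for the network trained in [1].

## A Preliminaries

The function $d$ is a pseudometric. Two curves with the same arc-length parametrization, up to translation, are at distance zero [3, Sections 4 and 5], and we identify them. An $L^2$ function on any compact interval is the SRV function of a curve on that interval.

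An *alignment* of $x$ and $y$ is a pair $(q,r)$ of SRV functions, on a common interval, of parametrizations of $x$ and $y$. Thus $d(x,y)$ is the infimum of $\|q-r\|$ over alignments. Concatenating alignments gives
$$d(x_1x_2,y_1y_2)^2\le d(x_1,y_1)^2+d(x_2,y_2)^2. \tag{4}$$
Since $x[a,b]$ has SRV function $u_x1_{[a,b]}$ on $[0,L(x)]$, we also have
$$d(x[a,b],x[a',b'])^2\le|a-a'|+|b-b'|,\qquad d(x,o)^2=L(x). \tag{5}$$

For small $c_0$, there are at most $1/\eta$ units. Every dictionary has at most $1+|\Theta|M\le\eta^{-20}$ words, so every candidate set has at most $\eta^{-42}$. This proves the size bounds in Theorem 1. Put
$$\lambda=22\log(1/\eta).$$
Each of $\lambda$, $Q$ and $|\Theta|$ is $O(\log(Np/\epsilon))$.

**Property 1.** *The map $\phi_\tau$ takes values in the unit sphere and is $(1/\tau)$-Lipschitz. The words with $\rho(\xi,w)\le\rho(\xi,\mathcal A)+\lambda\tau$ carry at least $15/16$ of the squared norm of $\phi_\tau(\xi)$.*

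*Proof.* The derivative of $g\mapsto e^g/\|e^g\|_2$ in direction $v$ is an orthogonal projection of $(\phi_wv_w)_w$, so its norm is at most $\|v\|_\infty$. The map $\xi\mapsto(\rho(\xi,w))_w$ is 1-Lipschitz in the supremum norm. This proves the first claim. The remaining words carry at most $|\mathcal A|e^{-2\lambda}\le\eta^2\le1/16$. ∎

**Property 2.** *For every unit and every $y\in\mathcal S_{N,p}$, the measure $\nu_y$ has mass at most one and is supported within distance one of the default word. All but $\eta^2$ of its mass is covered by $\eta^{-10}$ balls of radius $\eta$.*

*Proof.* For a direction unit the first two claims are immediate. The set where $|u_y^B|<\eta$ has mass at most $\eta^2$. Bounded variation gives a cover of the range of $u_y^B$ by $1+2N/\eta^2$ balls of radius $\eta^2$. If $|v|\ge\eta$ and $|v-v'|\le\eta^2$, then $\rho(\mathbb Rv,\mathbb Rv')\le\eta$. This gives the cover.

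For a window unit, the mass of (3) is at most $3\int_0^1(1-\sqrt t)^2dt=1/2$, and the items have length at most $\ell_j$. By (5), rounding both endpoints to the nearest multiples of $\eta^2\ell_j$ moves an item by at most $\eta$ in $\rho$. Since $\ell_j>\eta^2/(8N)$, there are at most $(26N)^2\eta^{-8}\le\eta^{-10}$ rounded items. ∎

## B Proof of Theorem 1

### B.1 Nonexpansiveness

**Property 3.** *At each temperature, the output of a direction layer or a window layer is 6-Lipschitz on all curves.*

*Proof.* The outputs depend only on arc-length parametrizations. It is therefore enough to bound their difference by $6\|q-r\|$ for an arbitrary alignment $(q,r)$ on $[0,1]$.

*Direction layers.* For a block $B$, put $f(v)=|v|\phi_\tau(\mathbb Rv)$ and $f(0)=0$. Since $|v'|\rho(\mathbb Rv,\mathbb Rv')\le|v-v'|$, Property 1 shows that $f$ is $(1+1/\tau)$-Lipschitz. A change of variables gives $h_{x,\tau}(w)=\|f_w(q^B)\|^2$. By the reverse triangle inequality, the output changes by at most $(1+\tau)\|q^B-r^B\|$. Summing squares over the disjoint blocks proves the claim.

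*Window layers.* Write $\ell=\ell_j$. Extend $q$ and $r$ by zero to $[-1,2]$. Let $m_q$ equal $|q|$ on $[0,1]$ and $1$ elsewhere, and define $m_r$ likewise. Then $|m_q-m_r|\le|q-r|$. For $t<t'$, put
$$P_q=m_q(t)m_q(t'),\qquad g_q=\chi\big(\|m_q\|_{[t,t']}/\sqrt\ell\big)\,\phi_\tau(q|_{[t,t']}).$$
The substitutions $a=\int_0^tm_q^2$ and $b=\int_0^{t'}m_q^2$ give
$$h_{x,\tau}(w)=\ell^{-1}\iint_{t<t'}P_q^2\,g_{q,w}^2.$$
Hence the output changes by at most $\tau\ell^{-1/2}\|P_qg_q-P_rg_r\|$.

We have $|g_q|\le1$, and $g_q$ vanishes outside $\Omega_q=\{(t,t'):\|m_q\|_{[t,t']}^2\le\ell\}$. Property 1 gives
$$|g_q-g_r|\le\frac{2}{\tau\sqrt\ell}\,\|q-r\|_{[t,t']}.$$
Considering $\Omega_q\cap\Omega_r$ and its complement separately, we obtain
$$\begin{aligned}|P_qg_q-P_rg_r|\le{}&1_{\Omega_q}P_q|g_q-g_r|+1_{\Omega_r}P_r|g_q-g_r|\\&+1_{\Omega_q}|q-r|(t)\,m_q(t')+1_{\Omega_r}m_r(t)\,|q-r|(t').\end{aligned}$$
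The windows of $\Omega_q$ that contain a fixed time have $P_q^2\,dt\,dt'$-measure at most $\ell^2$. By Fubini's theorem,
$$\iint_{\Omega_q}P_q^2\,\|q-r\|_{[t,t']}^2\le\ell^2\|q-r\|^2.$$
So each of the first two terms has norm at most $2\sqrt\ell\,\|q-r\|/\tau$. For fixed $t$, we have $\int1_{\Omega_q}m_q(t')^2dt'\le\ell$. So the third term has norm at most $\sqrt\ell\,\|q-r\|$, and the fourth is bounded in the same way. The output therefore changes by at most $(4+2\tau)\|q-r\|$. ∎

By Property 1 and (5), $F_*$ is $\sqrt{2+|\Theta|}$-Lipschitz. Summing squares over layers and temperatures proves part 1 of Theorem 1.

### B.2 Pruning

For a unit and a finite set $\mathcal C\subset Z$, define the approximation error
$$e(y,\mathcal C)=\Big(\int\rho(\xi,\mathcal C)^2\,d\nu_y(\xi)\Big)^{1/2}.$$
The next property is the central step. If pruning hurts $y$, then $y$ uses words that are rare in the population, and this shows in its histogram.

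**Property 4.** *Fix a unit, its candidate set $\mathcal A$, and $y\in\mathcal S_{N,p}$. Let $\mathcal D$ be the trained dictionary, and let $Y'\sim\mu$ be independent of it. With probability at least $1-\eta^5$,*
$$e(y,\mathcal D)\le e(y,\mathcal A)+24\lambda\big(\|F(y)-F(Y')\|+\eta\big).$$

*Proof.* Regard histograms as measures on $\mathcal A$, and put $\bar h_\tau=\mathbb E\,h_{Y',\tau}$. For each center $\zeta$ of the cover in Property 2, let
$$W_{\zeta,\tau}=\{w\in\mathcal A:\ \rho(\zeta,w)\le\rho(\zeta,\mathcal A)+3\lambda\tau\}.$$
Call this set *rare* if $\bar h_\tau(W_{\zeta,\tau})\le\eta^{18}$. Let $U_\tau$ be the union of the rare sets at temperature $\tau$, so that $\bar h_\tau(U_\tau)\le\eta^8$.

A set that is not rare misses $\mathcal D$ with probability at most $e^{-\eta^{18}M}=e^{-1/\eta}$. By Markov's inequality, $h_{Y',\tau}(U_\tau)>\eta^2$ has probability at most $\eta^6$. Thus, outside an event of probability
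$$|\Theta|\big(\eta^{-10}e^{-1/\eta}+\eta^6\big)\le\eta^5,$$
every set that is not rare meets $\mathcal D$, and $h_{Y',\tau}(U_\tau)\le\eta^2$ for all $\tau$. Assume both statements.

Put $\Delta(\xi)=\rho(\xi,\mathcal D)-\rho(\xi,\mathcal A)$. Because $\mathcal D$ contains the default word, $0\le\Delta\le1$ holds $\nu_y$-almost everywhere.

Suppose that $\xi$ is within $\eta$ of a center $\zeta$ and that $\Delta(\xi)>5\lambda\tau$. Since $\eta\le\lambda\tau$, the triangle inequality gives
$$\{w:\rho(\xi,w)\le\rho(\xi,\mathcal A)+\lambda\tau\}\ \subset\ W_{\zeta,\tau}\ \subset\ \{w:\rho(\xi,w)\le\rho(\xi,\mathcal A)+5\lambda\tau\}.$$
By the second inclusion, $W_{\zeta,\tau}$ misses $\mathcal D$, so it is rare. By the first inclusion and Property 1, $\sum_{w\in U_\tau}\phi_{\tau,w}(\xi)^2\ge1/2$.

Let $b_\tau$ be the $\nu_y$-mass of the covered items with $\Delta>5\lambda\tau$. We have shown that $b_\tau\le2h_{y,\tau}(U_\tau)$. Let $D_\tau$ be the norm of the temperature-$\tau$ part of $F(y)-F(Y')$. The triangle inequality on the coordinates in $U_\tau$ gives $\tau\sqrt{h_{y,\tau}(U_\tau)}\le D_\tau+\tau\eta$. Therefore
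$$\tau^2b_\tau\le4D_\tau^2+4\tau^2\eta^2.$$

If $\Delta>5\lambda\eta$, take the largest $\tau\in\Theta$ with $\Delta>5\lambda\tau$. Then $\tau\ne1$, so $\Delta\le10\lambda\tau$. Including the uncovered mass, we get
$$\int\Delta^2d\nu_y\le\eta^2+25\lambda^2\eta^2+100\lambda^2\sum_\tau\tau^2b_\tau\le(24\lambda)^2\Big(\eta^2+\sum_\tau D_\tau^2\Big).$$
Minkowski's inequality completes the proof. ∎

### B.3 Merging

Each error below is measured in the unit to which the word set belongs. Singleton blocks have error zero.

**Property 5.** *For every $y\in\mathcal S_{N,p}$,*
$$\begin{aligned}e(y,\mathcal A_B)&\le\big(e(y,\mathcal D_{B_1})^2+e(y,\mathcal D_{B_2})^2\big)^{1/2}+\eta,\\ e(y,\mathcal A_J)&\le\sqrt2\,e(y,\mathcal D_{\{1,\dots,p\}})+2\eta,\\ e(y,\mathcal A_j)&\le e(y,\mathcal D_{j+1})\qquad(j<J),\\ d(y,\mathcal D_0)&\le30\,e(y,\mathcal D_0).\end{aligned}$$

*Proof.* In a direction unit, the error is the $L^2$ norm of the distance from $u_y^B$ to the union of the given lines. Project $u_y^{B_1}$ and $u_y^{B_2}$ onto their best dictionary lines. The resulting vector has norm at most one and makes an angle at most $\eta$ with a candidate line. This proves the first inequality.

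For the second, write $\ell=\ell_J$, and let $g(a)$ be the distance from $u_y(a)$ to the lines of $\mathcal D_{\{1,\dots,p\}}$. Consider a window meeting $[0,L(y)]$ in a nondegenerate interval $I$. Choose $a_0\in I$ at which $g^2$ is at most its mean over $I$. One of the lines contains a unit vector $w$ with $|u_y(a_0)-w|^2\le2g(a_0)^2$. The squared distance from the window to the segment of direction $w$ and length $|I|$ is at most
$$\int_I|u_y-w|^2\le2\int_I|u_y-u_y(a_0)|^2+4\int_Ig^2\le4\ell\,|Du_y|(I)+4\int_Ig^2,$$
where $|Du_y|$ is the variation measure. The windows of length at most $\ell$ that contain a given point have area at most $\ell^2/2$. Integrating against $\ell^{-2}da\,db$ therefore gives at most
$$4N\ell+2\|g\|^2\le\eta^2+2\|g\|^2.$$
Rounding the length of the segment costs at most another $\eta$ in $\rho$.

For the third, split each window at $m=(a+b)/2$. By (4),
$$d(y[a,b],\mathcal A_j)^2\le d(y[a,m],\mathcal D_{j+1})^2+d(y[m,b],\mathcal D_{j+1})^2.$$
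The level-$j$ cutoff of the window equals the level-$(j+1)$ cutoff of either half. Also $da\,db=2\,da\,dm=2\,dm\,db$, and both halves lie in the domain of (3). After integration, the total coefficient is $4\ell_j^{-2}=\ell_{j+1}^{-2}$, which is the coefficient in $e(y,\mathcal D_{j+1})^2$.

Finally, the windows with $a\in[-1,0]$ and $b\in[L(y),L(y)+1]$ have area one and contain the whole curve. On them $\chi\ge1-\sqrt3/2$ at level $0$. The fourth inequality follows from $(1-\sqrt3/2)/4>1/30$. ∎

### B.4 Completion of the proof

**Property 6.** *Let $x,y$ be curves with $L(y)\le1$, and put $R=\|F_*(x)-F_*(y)\|$. Then*
$$d(x,y)\le2d(y,\mathcal D_0)+9\lambda R+2\lambda\eta.$$

*Proof.* If $R>1/2$, then $d(x,y)\le\sqrt{L(x)}+\sqrt{L(y)}\le2+R\le5R$.

Otherwise take the smallest $\tau\in\Theta$ with $\tau\ge2R$. Then $\tau\le\eta+4R$ and $\|\phi_\tau(x)-\phi_\tau(y)\|\le1/2$. The two sets of nearly optimal words in Property 1 must intersect, since otherwise this norm would be at least $(\sqrt{15}-1)/4>1/2$. A common word gives
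$$d(x,y)\le d(x,\mathcal D_0)+d(y,\mathcal D_0)+2\lambda\tau.$$
Now use $d(x,\mathcal D_0)\le d(y,\mathcal D_0)+R$. ∎

Fix $y\in\mathcal S_{N,p}$, and draw $y'\sim\mu$ independently of training. Apply Property 4 to each unit, conditionally on the training of the earlier units. All its conclusions hold together with probability at least $1-\eta^4$.

Chain these conclusions with Property 5, combining the errors within a direction layer in the Euclidean norm. The previous error is carried forward with coefficient one at every step, except for a single factor $\sqrt2$. The Cauchy–Schwarz inequality over the $Q$ layers gives
$$d(y,\mathcal D_0)\le C\lambda\Big(\sqrt Q\,\|\mathbf F(y)-\mathbf F(y')\|+Q\sqrt p\,\eta\Big). \tag{6}$$

Training has finitely many possible outcomes, and both sides of (6) are continuous in $(y,y')$. We may therefore apply Fubini's theorem. Since $\eta^4\le\epsilon^3/4$, Markov's inequality shows that, with probability at least $1-\epsilon$ over training, the pairs violating (6) have $\mu\otimes\mu$-measure at most $\epsilon^2/4$. Fix such an outcome. Call $y$ *good* if (6) fails for a set of $y'$ of measure less than $\epsilon/2$. The curves that are not good have measure at most $\epsilon/2$.

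Now let $x$ be any curve, and put $R(y)=\|\mathbf F(x)-\mathbf F(y)\|$. The curves $y$ for which
$$\mu\{y':R(y')\le R(y)\}<\epsilon/2$$
have measure at most $\epsilon/2$. For every other good $y$, some $y'$ satisfies both (6) and $R(y')\le R(y)$. Then $\|\mathbf F(y)-\mathbf F(y')\|\le2R(y)$, and Property 6 gives
$$d(x,y)\le C\lambda\sqrt Q\,R(y)+C\lambda Q\sqrt p\,\eta.$$
The last term is at most $C\sqrt p\,\eta\log^2(1/\eta)\le C'\sqrt{p\eta}\le\epsilon$ when $c_0$ is small. After normalization, the coefficient of $\|\mathcal E(x)-\mathcal E(y)\|$ is
$$C\lambda\sqrt{Q(Q+1)|\Theta|}=O\big(\log^{5/2}(Np/\epsilon)\big).$$
This proves Theorem 1. ∎

## C Proof of Theorem 2

### C.1 Zigzags

For $a\in[1,2]^m$, let $Z(a)$ be the scalar polygon with successive increments $a_1^2,-a_2^2,a_3^2,\dots$. Matching corresponding pieces gives $d(Z(a),Z(a'))\le|a-a'|$. By (4) and (5), inserting or deleting blocks of even length costs at most $4$ per entry in squared distance.

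We use zigzags with at most $N$ pieces. Multiplying them by $1/(4N)$ puts them in $\mathcal S_{N,1}$ and divides distances by $2\sqrt N$. We work before this scaling, where the additive error in the definition of faithfulness is $2/\sqrt N$.

**Property 7.** *Let $(q,r)$ align $Z(a)$, where $a\in[1,2]^m$, with a subarc of a zigzag $Z(b)$. If $\|q-r\|<1$, then for some integer $t$ the pieces $t+2,\dots,t+m-1$ of $Z(b)$ lie wholly in that subarc, and*
$$\sum_{i=2}^{m-1}(a_i-b_{t+i})^2\le\|q-r\|^2.$$

*Proof.* Partition the parameter interval into intervals $I_i$ carrying the pieces of $Z(a)$. Partition it also into intervals $J_k$ carrying the pieces of the subarc, numbered as in $Z(b)$. Only the first and last $J_k$ can carry truncated pieces.

Call $i$ and $k$ *partners* if they have equal parity and $I_i\cap J_k$ has positive length. Where the parities differ, $(q-r)^2\ge q^2+r^2$. A full piece has SRV norm at least one, so every full piece of either curve has a partner.

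If $i$ had partners $k<k'$, then $J_{k+1}\subset I_i$ would carry a full piece with no partner. Likewise no $k$ has two partners. Partnership is therefore an increasing injection $i\mapsto k(i)$. It skips no index, because a skipped piece would be full. Thus $k(i)=t+i$, and the pieces with $1<i<m$ are full.

For these indices, $|a_i-b_{t+i}|\le\|q1_{I_i}-r1_{J_{t+i}}\|$. Almost everywhere, the sum of the squared integrands is at most $(q-r)^2$. This is clear on the overlap of two partners, and elsewhere the parities differ. ∎

### C.2 Parts 1 and 2

Put $k=\lfloor(\log N)/20\rfloor$, $R=\lfloor N/(2k+2)\rfloor$ and $\mathbb T=\mathbb R/\mathbb Z$. To $\theta\in\mathbb T^k$ associate a block of $2k+2$ entries. Its first and last entries are $1$, and its interior lists the pairs
$$\Big(\frac32+\frac{\cos2\pi\theta_i}{2\sqrt k},\ \frac32+\frac{\sin2\pi\theta_i}{2\sqrt k}\Big),\qquad i=1,\dots,k.$$
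Let $X$ be the zigzag formed from the blocks of $\theta^1,\dots,\theta^R$. Assume that each $\theta^t$ is uniform on $\mathbb T^k$, with any joint law. Let $X'$ be an independent copy of $X$.

*Most pairs are far apart.* Each interior pair is uniform on a circle of radius $1/(2\sqrt k)$. Its distance $\Delta$ to any fixed point satisfies $\mathbb Ee^{-k\Delta^2/\sigma^2}\le C\sigma$. By independence within a block and Markov's inequality, the interior of a block is within $\sigma$ of a fixed vector with probability at most $(eC\sigma)^k$.

There are at most $N\le e^{40k}$ positions in $X'$. Choose a small absolute $\sigma<1$. By Property 7, a given block of $X$ is then at distance less than $\sigma$ from some subarc of $X'$ with probability at most $1/20$. With probability at least $9/10$, at least half the blocks have no such subarc. Restricting an arbitrary alignment to the blocks then gives $d(X,X')^2\ge\sigma^2R/2$.

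Put $V=\mathbb E\|\mathcal E(X)-\mathcal E(X')\|^2$. With probability at least $9/10$, the squared latent distance is at most $10V$. Some faithful pair satisfies both bounds, so for large $N$,
$$K^2V\ge cR. \tag{7}$$

*Part 2.* Take the $\theta^t$ independent. The map $\mathcal E(X)$ is $(\pi/\sqrt k)$-Lipschitz from $\mathbb T^{kR}$ to $\mathbb R^s$. By the Poincaré inequality on the torus, each coordinate has variance at most $1/(4k)$. Hence $V\le s/(2k)$, and (7) gives $sK^2\ge cN$.

*Part 1.* There are at most $2^k\binom{2k}k\le8^k$ integer vectors $\omega$ with $|\omega|^2\le k$. By a union bound, some $\alpha\in\mathbb T^k$ keeps $\omega\cdot\alpha$ at distance at least $8^{-k}/4$ from $\mathbb Z$ for all such $\omega\ne0$. For these frequencies, $|e^{2\pi i\omega\cdot\alpha}-1|\ge8^{-k}$.

Take $\theta^t=\theta+t\alpha$ with $\theta$ uniform, and put $f(\theta)=\mathcal E(X)$. This map is $\pi\sqrt{R/k}$-Lipschitz. Parseval's identity, applied to its $k$ partial derivatives, gives
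$$\sum_\omega|\omega|^2\|\hat f(\omega)\|^2\le R/4.$$
Replacing $\theta$ by $\theta+\alpha$ deletes one block and appends another. Hence
$$\sum_\omega|e^{2\pi i\omega\cdot\alpha}-1|^2\|\hat f(\omega)\|^2\le32k.$$
Use the first bound for $|\omega|^2>k$ and the second for $0<|\omega|^2\le k$. This yields
$$V/2\le R/(4k)+32k\cdot64^k\le CR/k,$$
because $64^k\le N^{1/4}$. Now (7) gives $K^2\ge ck$.

### C.3 Part 3

Take the ordered 4-ary tree of height $\ell$, and put $R=\ell2^\ell$. A *state* $z$ assigns an element of $\mathbb Z_5$ to each leaf. Let $\mathbf 1_v$ indicate the leaves below a node $v$. If $v$ has children $v_1,\dots,v_4$, put $\beta_v=\sum_{i=1}^4i\,\mathbf 1_{v_i}$.

At a leaf, let $W_v(z)$ be the single letter $(v,z_v)$. At an internal node, let $W_v(z)$ concatenate the *rows*
$$W_{v_1}(z+t\beta_v)\cdots W_{v_4}(z+t\beta_v),\qquad t=1,\dots,R.$$
The root word $W(z)$ has $n=(4R)^\ell$ letters.

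*Separation.* Define $\delta_0=1$ and $\delta_{j+1}=3\delta_j/(4+4\delta_j)$, so that $1/\delta_j+4=5(4/3)^j$. We claim that, at height $j$ and for $a\ne0$, every common subsequence of $W_v(z)$ and $W_v(z+a\mathbf 1_v)$ omits at least a fraction $\delta_j$ of each word. This is clear at a leaf. The induction step is the ordered-row argument of [13], which we repeat.

Let the child words have height $j$ and length $w$, and suppose that $D$ letters are omitted from each word. Between rows $t$ and $t'$, the states of child $i$ differ by $(a+(t'-t)i)\mathbf 1_{v_i}$. This vanishes for at most one $i$. Different children use disjoint alphabets. So a row of the first word that is matched into at most one row of the second omits at least $3w\delta_j$ letters.

A row matched into several rows has two consecutive matches landing in different rows. The child index does not decrease between these matches, so at least $3w$ unmatched letters of the second word lie between them. These gaps are disjoint, so there are at most $D/(3w)$ such rows. Therefore
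$$D\ge3w\delta_j\big(R-D/(3w)\big),$$
which is $D\ge\delta_{j+1}\cdot4Rw$. The claim follows.

*Encoding.* There are $5\cdot4^\ell\le2^{2\ell+3}$ letters. Encode them by distinct blocks of length $m=2\ell+6$, of the form
$$(1,\,2,\,b_1,\dots,b_{2\ell+3},\,1),\qquad b_i\in\{1,3/2\}.$$
Let $X(z)$ be the zigzag encoding $W(z)$. In an alignment $(q,r)$ of two such zigzags, all but $4\|q-r\|^2$ blocks of the first have local error less than $1/2$ in norm. By Property 7, the interior of each such block occurs exactly in its aligned subarc. The entry $2$ forces that occurrence to be the interior of a block for the same letter. These occurrences form a common subsequence. With $\mathbf 1$ the all-ones state, we conclude that
$$d(X(z),X(z+\mathbf 1))^2\ge\delta_\ell n/4\ge(3/4)^\ell\,n/20. \tag{8}$$

*Contraction.* Changing one leaf coordinate changes $4^{-\ell}n$ letters and costs at most $4^{-\ell}mn$ in squared distance. Adding $\beta_v$, for $v$ at depth $j$, deletes one row and appends one row in every copy of $W_v$. It costs at most $8\cdot4^{-j}mn/R$.

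Expand $f(z)=\mathcal E(X(z))$ in characters. For any state $g$,
$$\mathbb E_z\|f(z+g)-f(z)\|^2=\sum_\omega|e^{2\pi i\omega\cdot g/5}-1|^2\,\|\hat f(\omega)\|^2.$$
Each nonzero multiplier lies in $[1,4]$. Summing over the leaves gives
$$\sum_\omega|\operatorname{supp}\omega|\,\|\hat f(\omega)\|^2\le mn.$$
Summing over internal nodes shows that the frequencies with $\omega\cdot\beta_v\ne0$ for some $v$ have total weight at most $8\ell mn/R=8mn2^{-\ell}$.

Consider any other frequency with $\omega\cdot\mathbf 1\ne0$. If $\omega\cdot\mathbf 1_v\ne0$ at an internal node, then $\omega\cdot\mathbf 1_{v_i}\ne0$ for at least two children, since exactly one would make $\omega\cdot\beta_v\ne0$. Hence $|\operatorname{supp}\omega|\ge2^\ell$, and these frequencies have total weight at most $mn2^{-\ell}$. It follows that
$$\mathbb E_z\|f(z+\mathbf 1)-f(z)\|^2\le36\,mn\,2^{-\ell}.$$
Comparison with (8) gives $K^2\ge c(3/2)^\ell/\ell$. Choose the largest $\ell$ with $mn\le N$. Since $\log(mn)=O(\ell^2)$, we have $\ell\ge c\sqrt{\log N}$. ∎

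## D Proofs of the corollaries

**Corollary 1.** Distances in $\mathcal S_{N,p}$ are at most $2$, so $\epsilon=V/16\le1/4$. When training succeeds, Theorem 1 gives $W_{\mathcal E}\le W$ and
$$V\le2K^2V_{\mathcal E}+2\epsilon^2+4\epsilon\le2K^2V_{\mathcal E}+V/2.$$
This proves the first claim. Some nonconstant latent coordinate $f$ then has
$$\mathcal R(f):=\frac{\sum a_{ij}(f_i-f_j)^2}{\sum\pi_i\pi_j(f_i-f_j)^2}\le4K^2\,W/V.$$
The sweep form of Cheeger's inequality [21, Chapter 2] states that some threshold set $S$ of $f$ has cut weight at most $\sqrt{2\mathcal R(f)}\,\min\{\pi(S),\pi(S^c)\}$. ∎

**Corollary 2.** We use Theorem 1 with $\epsilon=\delta$, and first check its cost on polygons. Every word in a window unit has at most $2^J$ segments. A training word is sampled by drawing an item from $\nu_Y$ and then using (1). Direction histograms are finite sums. By (5) and Property 1, the integrands of the window histograms are $\frac12$-Hölder with polynomially bounded constants. Riemann sums therefore give a code $\tilde{\mathcal E}(x)$ within $\delta$ of $\mathcal E(x)$ at polynomial cost.

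Put $A=C/\gamma$, $\delta'=(A+2)K\delta+\delta$ and $m=\lceil\log n/\log(8/7)\rceil$. Build a tree of depth $m$ whose root holds all the polygons. At a node holding a nonempty set $P$, store a uniformly random member, and train an encoder on the uniform distribution on $P$. Split $P$ according to the hash [22]
$$\Big\lfloor\frac{\langle g,\tilde{\mathcal E}(y)\rangle}{A\delta}+U\Big\rfloor,$$
where $g$ is standard Gaussian and $U$ is uniform on $[0,1]$. A query returns the stored member if that member is within $\delta'$, and otherwise follows its own hash value. At a leaf it checks all remaining polygons.

Two codes at distance $t$ are separated with probability $\mathbb E\min\{1,|g_1|t/(A\delta)\}$. For a polygon within $\delta$ of the query, this is at most $3/A$. So one tree returns a valid answer with probability at least $(1-3/A)^m\ge n^{-\gamma}$.

To bound the cost, consider a node on the query's path. If a quarter of $P$ is within $\delta'$ of the query, the search stops there with probability at least $1/4$. Otherwise, when training succeeds, half of $P$ has code distance more than $A\delta$ from the query. Each such polygon is separated from the query with probability at least $1/2$, so the expected fraction discarded is at least $\frac34\cdot\frac12\cdot\frac12>\frac18$. In both cases the expected number of surviving polygons is at most $\frac78|P|$. The expected number checked at the leaf is therefore at most one.

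One tree costs $n\Pi$ to build and $\Pi$ to query, in expectation. Using $\lceil n^\gamma\rceil$ independent trees gives success probability at least $1-1/e$. ∎
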